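# THE RADIUS OF ANALYTICITY OF THE CENTRAL PATH AT THE BOUNDARY POINT IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted central path of a strictly feasible linear program is known to be analytic at the boundary point $\mu=0$, jointly in the barrier parameter and the weights. We determine the radius $\rho$ of this joint analyticity up to a factor polynomial in the dimension and the ratio of the weights. No nondegeneracy is assumed. For the unweighted path with $n$ variables the result is

$$\frac1{\sqrt2\,a+5\gamma}\le\rho\le\frac{160\,n^{3/2}\sqrt{\log n}}{a+\gamma},$$

where $a$ is the norm of the scaled first derivative and $\gamma$ is the norm of a lifting map, both taken at the limit point. The constant $\sqrt2$ is optimal, and for $n\ge7$ the worst case of $1/(\gamma\rho)$ is within $5$ of $\sqrt{2n}$. The lower bound always holds for the radius of convergence of the Taylor series in $\mu$. For almost all weights the two radii coincide.

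AMS subject classification. Primary: 90C05. Secondary: 90C51, 30B40.

Key words: Linear programming, (weighted) central path, analyticity, radius of convergence, lifting map.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, where $1\le m<n$. We study the dual problems

$$\text{(P)}\quad\min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad\qquad\text{(D)}\quad\max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}$$

under the standing assumption

$$\text{(AS)}\qquad\text{(P) has a feasible point with }x>0\text{, and (D) has one with }s>0.$$

Products and quotients of vectors are taken componentwise, and $e$ is the vector of ones. For a weight vector $\omega>0$ and $\mu>0$, the system

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu\omega\tag1$$

has exactly one solution with $x>0$, $s>0$. The map $\mu\mapsto(x(\mu),s(\mu))$ is the $\omega$-weighted central path. Multiplying $\omega$ by a constant only rescales $\mu$, so we normalize

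$$\min_i\omega_i=1,\qquad\nu:=\sum_i\omega_i\ \ge n.$$

The unweighted path has $\omega=e$ and $\nu=n$.

As $\mu\downarrow0$, the path converges to a strictly complementary optimal pair (McLinden [17]), and its derivatives converge as well (Adler and Monteiro [1], Güler [11]). Halická [12] and Wechs [22] proved that the derivatives at the boundary grow at most geometrically, which gives analyticity at $\mu=0$. Stoer and Wechs [19, 20] obtained analyticity for linear complementarity problems from the implicit function theorem. Our starting point is Halická [13], where two systems for the LP path are constructed whose Jacobians remain non-singular at $\mu=0$. They show that the path is analytic there in $\mu$ and $\omega$ together.

Later work has widened the class of problems. Under strict complementarity, analyticity holds in semidefinite programming (Halická [14]) and in homogeneous cone programming (Chua [6]). Without strict complementarity, semidefinite paths become analytic after a substitution $\mu\mapsto\mu^k$ (Basu and Mohammad-Nezhad [4]; Mohammad-Nezhad, Sampourmahani and Terlaky [18]).

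These theorems provide some neighbourhood of $\mu=0$. The size of that neighbourhood decides where a high-order expansion at the optimum can be used. To our knowledge, neither a sharp lower bound nor a general upper bound for it has been given, even for LP. This paper gives both.

Write $D_r=\{\mu\in\mathbb C\mid|\mu|<r\}$. We consider two radii:

* $R$ is the radius of convergence of the Taylor series of $(x(\mu),s(\mu))$ at $0$.
* $\rho$ is the supremum of all $r$ such that the path, as a function of $\mu$ and of the weights, extends holomorphically to $D_r\times W$ for some polydisc $W$ centred at $\omega$.

Clearly $\rho\le R$, and the result of [13] is that $\rho>0$. In Section 2 we obtain from the limit point, by linear algebra, two numbers $a$ and $\gamma$ with $a\le\gamma\sqrt\nu$. If $\gamma=0$, then $\rho=\infty$. Otherwise we prove

$$\frac1{\sqrt2\,a+5\gamma}\le\rho\le\frac{\Lambda}{a+\gamma},\qquad\Lambda:=160\,n\sqrt{\nu\log\nu}.\tag2$$

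We also show that $R=\rho$ for almost all weights, and that $aR\le\Lambda$ for all weights if $a>0$. Section 3 contains the lower bound and shows that its constant $\sqrt2$ cannot be improved. Section 4 contains the upper bounds. We do not claim that $\Lambda$ has the optimal order.

Several ingredients come from earlier work. The division of the vanishing variables by $\mu$ is taken from [19, 20, 13], and our system (6) is a normalized, coordinate-free form of the systems in [13]. Lifting maps come from the layered least squares method of Vavasis and Ye [21] and its analysis in [7, 3]. The path was studied as an algebraic curve of bounded degree in [8, 9].

## 2. Preliminaries

Let $(x^*,s^*)$ be the limit of the path, and let $(B,N)$ be the optimal partition. Thus $x_B^*>0$, $s_N^*>0$, $x_N^*=0$ and $s_B^*=0$. It is known [17, 1, 11] that $x^*$ maximizes $\sum_B\omega_i\log x_i$ on the primal optimal set, and that $s^*$ maximizes $\sum_N\omega_i\log s_i$ on the dual optimal set.

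On $\mathbb C^n$ we use the bilinear form and the norm

$$\langle g,h\rangle=\sum_i\omega_ig_ih_i,\qquad\|h\|=\langle\bar h,h\rangle^{1/2}.$$

Orthogonality, adjoints and operator norms refer to these. Since $\omega\ge e$, we have $|h_i|\le\|h\|$.

Put $d=(x_B^*,\ \omega_N/s_N^*)$. For $\mu\ne0$ introduce new variables $u,v$ by

$$x=d\,(u_B,\ \mu v_N),\qquad s=(\omega/d)\,(\mu v_B,\ u_N).\tag3$$

Then $xs=\mu\omega$ becomes $uv=e$. Along the path, $u\to e$ and $v\to e$ as $\mu\downarrow0$. The linear equations in (1) say that $(u-e,\mu v)$ belongs to

$$M=\{(p,q)\mid d\,(p_B,q_N)\in\operatorname{Null}(A),\ \ (\omega/d)\,(q_B,p_N)\in\operatorname{Col}(A^T)\}.$$

Let $U\subseteq\mathbb R^n$ be the set of all $q$ that occur in pairs $(p,q)\in M$. Let $P$ be the orthogonal projection onto $U$.

**Lemma 1.** *We have $e\in U$, and there is a unique linear map $K:U\to U$ such that*

$$M=\{(p,q)\mid q\in U,\ Pp=Kq\}.\tag4$$

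*The map $K$ is skew-adjoint.*

*Proof.* The space $M$ has dimension $n$, and $\langle p,q\rangle=0$ on $M$. Let $Z=\{p\mid(p,0)\in M\}$. If $p'\in Z$ and $(p,q)\in M$, then $\langle p+\lambda p',q\rangle=0$ for all real $\lambda$. Hence $Z\subseteq U^\perp$. Since $\dim Z=n-\dim U$, equality holds.

Thus each $q\in U$ determines a unique $Kq\in U$ with $(Kq,q)\in M$. This gives (4) and $\langle Kq,q\rangle=0$. Finally, $v(\mu)\in U$ for $\mu>0$, so $e\in U$ by passing to the limit. $\square$

The two numbers in (2) are

$$\gamma:=\|K\|,\qquad a:=\|Ke\|\le\gamma\sqrt\nu.\tag5$$

The conditions defining $M$ decouple. Therefore $U=U_B\times U_N$ and $Kq=(Lq_N,-L^*q_B)$, where $Lq_N$ is the shortest $p_B$ satisfying

$$A_B(d_Bp_B)+A_N(d_Nq_N)=0.$$

So $L$ is the lifting map at the limit point, and $\gamma=\|L\|$.

Let $U_{\mathbb C}$ be the complexification of $U$. For complex $\mu\neq0$, the system (1) is equivalent to

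$$v\in U_{\mathbb C},\qquad P(u-e)=\mu Kv,\qquad uv=e.\tag6$$

After substituting $u=e/v$, the Jacobian of (6) with respect to $v$ is $-H$, where

$$Hh=P(u^2h)+\mu Kh,\qquad h\in U_{\mathbb C}.$$

At $(v,\mu)=(e,0)$, the map $H$ is the identity. Hence (6) has a unique solution near this point. This solution is holomorphic in $\mu$ and equals the path for small $\mu>0$. Differentiation gives $u'(0)=-v'(0)=Ke$, so $a=\|u'(0)\|$.

By (3) and the identity theorem, $u$ and $v$ are holomorphic in $D_R$ and satisfy (6) there. In particular, their components have no zeros in $D_R$, and they are positive on $(-R,R)$. Pairing (6) with $v$ and using $\langle v,Kv\rangle=0$, we get

$$\langle e,v(\mu)\rangle=\nu,\qquad\mu\in D_R.\tag7$$

We write $H(\mu)$ for $H$ evaluated along the path.

**Lemma 2.** *(a) The radius $\rho$ is the supremum of all $r\le R$ such that $H(\mu)$ is non-singular throughout $D_r$.*

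*(b) For fixed $A,b,c$, we have $R=\rho$ for almost all weights. For fixed $A,\omega$, we have $R=\rho$ for almost all $(b,c)$ satisfying (AS).*

*Proof.* For $0<|\mu|<R$ consider the complex linear system

$$A\xi=0,\qquad\eta\in\operatorname{Col}(A^T),\qquad s\xi+x\eta=0.\tag8$$

The substitution $\xi=d(g_B,\mu h_N)$, $\eta=(\omega/d)(\mu h_B,g_N)$ turns it into

$$h\in U_{\mathbb C},\qquad Pg=\mu Kh,\qquad g=-u^2h.$$

So (8) has a nonzero solution exactly when $H(\mu)$ is singular.

(a) Keep (3) fixed. The equations for other weights $\omega'$ are then (6) with $uv=\omega'/\omega$ in place of $uv=e$.

Suppose that $H$ is non-singular in $D_r$, and let $r'<r$. By the implicit function theorem and compactness, the solution extends holomorphically to some $D_{r'}\times W$. For real arguments it is real and has no zero components, so it is positive. Hence it gives the $\omega'$-weighted path for $\mu>0$.

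Conversely, suppose that the path extends to $D_r\times W$. Differentiate $xs=\mu\omega'$ with respect to $\omega'$. For $\mu\ne0$ this shows that $(\xi,\eta)\mapsto s\xi+x\eta$ maps the $n$-dimensional space $\operatorname{Null}(A)\times\operatorname{Col}(A^T)$ onto $\mathbb C^n$. So (8) has only the zero solution.

(b) Consider the maps

$$(x,s,\mu)\mapsto xs/\mu\qquad\text{and}\qquad(x,y,\mu)\mapsto(Ax,\ A^Ty+\mu\omega/x).$$

The first is defined for $\mu\ne0$ and complex $x,s$ satisfying the linear equations in (1). The second is defined for all complex $(x,y,\mu)$ with every $x_i\ne0$. In both cases the dimension of the domain exceeds that of the target by one. Along the path the maps are constant, with values $\omega$ and $(b,c)$ respectively.

The critical values of a morphism of smooth complex varieties lie in a proper algebraic subset of the target [15, III.10]. So almost every real value is regular. Over a regular value the kernel of the differential is one-dimensional. At a point of the path with $0<|\mu|<R$, it is therefore spanned by the tangent of the path, whose $\mu$-component is $1$. A nonzero solution of (8) would give a nonzero kernel vector with $\mu$-component $0$. Hence $H$ is non-singular in $D_R$, and (a) applies. $\square$

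If $\gamma=0$, then $u=v=e$ and $H$ is the identity for all $\mu$, so $\rho=R=\infty$. From now on we assume $\gamma>0$.

## 3. The lower bound

The system (6) controls only the projection $P(u-e)$. To keep $H$ non-singular, we need to control every component of $u-e$. The following inequality makes this step without loss, and it is the source of the constant $\sqrt2$.

**Lemma 3.** *Let $u\in\mathbb C^n$ and $\tau:=\max_i|u_i-1|\le1/\sqrt2$. Put $v=e/u$ and $z=v-e$. Then*

$$\Big|\sum_i\omega_i|z_i|^2u_i\Big|\ge\tau\|z\|.$$

*Proof.* Put $w=e-u$, so that $z=wv$. With $m_i=\omega_i|w_i|^2$ we have

$$\omega_i|z_i|^2u_i=m_i\bar v_i,\qquad\|z\|^2=\sum_im_i|v_i|^2.$$

Since $|w_i|\le1/\sqrt2$, each $v_i$ has argument in $[-\pi/4,\pi/4]$. Hence $\operatorname{Re}(v_i\bar v_j)\ge0$ for all $i,j$.

Number the components so that $|w_1|=\tau$. Expand $|\sum m_iv_i|^2$ and discard the mixed terms that do not involve the index $1$. Using $m_1\ge\tau^2$, $m_j\ge|w_j|^2$ and $v_1\bar v_j=|v_j|^2v_1u_j$, we obtain

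$$\Big|\sum_im_iv_i\Big|^2\ge\tau^2m_1|v_1|^2+\sum_{j\ne1}m_j|v_j|^2\big(|w_j|^2+2\tau^2\operatorname{Re}(v_1u_j)\big).$$

The relation $|v_1-1|=\tau|v_1|$ gives $2\operatorname{Re}v_1=1+(1-\tau^2)|v_1|^2$. Completing the square, we find

$$|w_j|^2+2\tau^2\operatorname{Re}\big(v_1(1-w_j)\big)=|w_j-\tau^2\bar v_1|^2+\tau^2+\tau^2(1-2\tau^2)|v_1|^2\ge\tau^2.$$

Thus $|\sum m_iv_i|^2\ge\tau^2\|z\|^2$. $\square$

**Theorem 1.** *Assume (AS) and $\gamma>0$, and put $r_0=1/(\sqrt2\,a+5\gamma)$. Then*

$$R\ge\rho\ge r_0\ge\frac1{(\sqrt{2\nu}+5)\,\gamma}.$$

*Moreover, $|u_i(\mu)-1|\le|\mu|/(\sqrt2\,r_0)$ for all $i$ and all $\mu\in D_{r_0}$.*

*Proof.* Put $\sigma=\gamma r_0\in(0,1/5]$ and $t=\sqrt{1/2-\sigma}$. Then

$$ar_0=\frac{1-5\sigma}{\sqrt2},\qquad\frac{1-1.5\sigma}{\sqrt2}\le t<\frac1{\sqrt2},\qquad\frac1{1-t}<3.5.$$

Since $(1-1.5\sigma)(1-3.5\sigma)\ge1-5\sigma$, it follows that

$$ar_0\le t\,(1-3.5\sigma).\tag9$$

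Let $\mathcal Z$ be the set of all solutions $(v,\mu)$ of (6) with $\mu\in D_{r_0}$ and $\tau:=\max_i|u_i-1|\le t$. It contains $(e,0)$. We establish two properties of its points.

First, we show that

$$\tau\le t\,|\mu|/r_0<t.\tag{10}$$

We may assume $z=v-e\ne0$. Put $E=\big|\sum\omega_i|z_i|^2u_i\big|/\|z\|$. Pair (6) with $\bar z\in U_{\mathbb C}$ and use $u-e=-uz$. This gives

$$E\le|\mu|\,\|Kv\|\le|\mu|\,(a+\gamma\|z\|).$$

On the other hand, $\operatorname{Re}u_i\ge1-t$ gives $E\ge(1-t)\|z\|$. Therefore $E\le|\mu|a+3.5\sigma E$. By (9), $E\le t|\mu|/r_0$. Lemma 3 gives $\tau\le E$, which proves (10).

Second, we show that $H$ is non-singular. For every complex number $w$,

$$\operatorname{Re}\big((1-w)^2\big)=\tfrac12-|w|^2+2\big(\operatorname{Re}w-\tfrac12\big)^2.$$

Hence $\operatorname{Re}(u_i^2)\ge\frac12-t^2=\sigma$. For nonzero $h\in U_{\mathbb C}$ we get

$$\operatorname{Re}\langle\bar h,Hh\rangle\ge(\sigma-|\mu|\gamma)\|h\|^2>0.$$

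The condition $\tau\le t$ confines $v$ to a compact set, so the projection $\mathcal Z\to D_{r_0}$ is proper. By (10) and the implicit function theorem, it is a local biholomorphism. It is therefore a covering of a disc. The sheet through $(e,0)$ is a holomorphic solution of (6) on all of $D_{r_0}$, along which $H$ is non-singular. The theorem now follows from Lemma 2(a), (5) and (10). $\square$

In particular, $|v_i-1|\le1+\sqrt2$ in $D_{r_0}$. Cauchy's inequalities then make the geometric growth found in [12, 22] explicit. For all $k\ge1$,

$$\frac{|u_i^{(k)}(0)|}{k!}\le\frac{(\sqrt2\,a+5\gamma)^k}{\sqrt2},\qquad\frac{|v_i^{(k)}(0)|}{k!}\le(1+\sqrt2)(\sqrt2\,a+5\gamma)^k.$$

Next we show that Theorem 1 is sharp up to the additive constant, already for two equality constraints.

**Theorem 2.** *Let $n\ge7$ and $\omega=e$. Over all problems with $n$ variables that satisfy (AS) and $\gamma>0$, the suprema of $1/(\gamma R)$ and of $1/(\gamma\rho)$ both lie in*

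$$[\sqrt{2n}-5,\ \sqrt{2n}+5].$$

*Furthermore, no bound $R\ge1/(c_1a+c_2\gamma)$ with positive constants $c_1<\sqrt2$ and $c_2$ holds in all dimensions.*

*Proof.* The upper estimate is Theorem 1. For the lower one, put $k=\lceil2\sqrt n\rceil$ and $l=n-k\ge1$, and consider

$$\min\Big\{\sum_{j>k}x_j\ \Big|\ \sum_{i\le k}x_i=k,\quad x_1-x_2=\sqrt{2/l}\,\sum_{j>k}x_j,\quad x\ge0\Big\}.$$

The dual slacks are

$$s_1=-y_1-y_2,\quad s_2=-y_1+y_2,\quad s_i=-y_1\ \ (3\le i\le k),\quad s_j=1+\sqrt{2/l}\,y_2\ \ (j>k).$$

Assumption (AS) holds, and $B=\{1,\dots,k\}$, $x_B^*=e$, $s_N^*=e$. The lifting map is

$$Lq_N=\frac{\sum_{j>k}q_j}{\sqrt{2l}}\,(1,-1,0,\dots,0).$$

Hence $\gamma=1$ and $a=\sqrt l$.

The form of the slacks shows that $v_B=(\alpha+\theta,\alpha-\theta,\alpha,\dots,\alpha)$ and $v_N=\beta e$ for scalar functions $\alpha,\theta,\beta$ of $\mu$. The equations of the path become

$$\frac1{\alpha+\theta}+\frac1{\alpha-\theta}+\frac{k-2}\alpha=k,\qquad\frac1{\alpha+\theta}-\frac1{\alpha-\theta}=\sqrt{2l}\,\mu\beta,\qquad\frac1\beta=1-\sqrt{2/l}\,\mu\theta.$$

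They are invariant under $(\theta,\mu)\mapsto(-\theta,-\mu)$. By local uniqueness, $\alpha$ and $\beta$ are even and $\theta$ is odd. All Taylor coefficients are real.

Take $\mu=\mathrm i\lambda$ with $0<\lambda<R$. Then $\theta$ is purely imaginary. The numbers $\alpha,\beta$ are real, and they are positive because the components of $v$ have no zeros in $D_R$. The first equation reads

$$\frac{2\alpha}{\alpha^2+|\theta|^2}+\frac{k-2}\alpha=k,$$

so $(k-2)/k<\alpha\le1$. By (7), $k\alpha+l\beta=n$, and so $\beta\ge1$. The second equation now gives

$$\sqrt{2l}\,\lambda\le\frac{2|\theta|}{\alpha^2+|\theta|^2}\le\frac1\alpha<\frac k{k-2}.$$

Consequently

$$1/R\ge(1-2/k)\sqrt{2l}.\tag{11}$$

For $n\ge7$ we have $l\ge n-2\sqrt n-1\ge(\sqrt n-2)^2$. Thus

$$1/\rho\ge1/R\ge\sqrt2\,(1-1/\sqrt n)(\sqrt n-2)>\sqrt{2n}-5.$$

The last assertion follows from (11) as $n\to\infty$, since $a=\sqrt l$ and $\gamma=1$. $\square$

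The problem in this proof has many optimal solutions, and this is what causes the factor $\sqrt2$. In the nondegenerate case a contraction argument gives a better leading constant.

**Proposition 1.** *Assume (AS) and $\gamma>0$. If $A_B$ is square and non-singular, then $\rho\ge(\sqrt a+\sqrt\gamma)^{-2}$.*

*Proof.* Here $U=\mathbb R^n$, so (6) reads $u=e+\mu K(e/u)$. Put

$$t=\frac{\sqrt a}{\sqrt a+\sqrt\gamma},\qquad\lambda=|\mu|(\sqrt a+\sqrt\gamma)^2,$$

and suppose $\lambda<1$. On the ball $\|u-e\|\le t$ we have $|u_i|\ge1-t$. Hence

$$\|\mu K(e/u)\|\le|\mu|\Big(a+\frac{\gamma t}{1-t}\Big)=\lambda t,$$

and the map $u\mapsto e+\mu K(e/u)$ has Lipschitz constant at most $|\mu|\gamma/(1-t)^2=\lambda$ on this ball. Its fixed point is a locally uniform limit of holomorphic iterates, so it is holomorphic in $\mu$. Since $|u_i|^2>|\mu|\gamma$, the map $H$ is non-singular. $\square$

**Example 1.** Minimize $x_2+\dots+x_n$ subject to $\sum x_i=1$, $x\ge0$, with $\omega=e$. Here $\gamma=\sqrt{n-1}$ and $a=\sqrt{n(n-1)}$. The path is determined by

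$$s_1^2+(1-n\mu)s_1-\mu=0,$$

and (8) has a nonzero solution exactly at a double root. The discriminant $(1-n\mu)^2+4\mu$ has two simple zeros of modulus $1/n$. So $\rho=R=1/n$, and Proposition 1 is asymptotically exact as $n\to\infty$.

For integer data, Theorem 1 gives a radius that depends on neither $b$ nor $c$.

**Corollary 1.** *Assume (AS). Let $A,b,c$ be integral and $\omega=e$, and let $\Delta$ be the largest absolute value of a subdeterminant of $A$. Then*

$$R\ge\rho\ge\frac8{(\sqrt{2n}+5)\,n^3\Delta^3}.$$

*Proof.* By (AS), both optimal sets are polytopes. For $i\in B$, some optimal vertex $x$ has $x_i>0$, and then $x_i\ge1/\Delta$ by Cramer's rule. The maximizing property of $x^*$ gives $\sum_Bx_j/x_j^*\le|B|$. Hence $x_i^*\ge1/(|B|\Delta)$. In the same way, $s_j^*\ge1/(|N|\Delta)$ for $j\in N$.

As in [13, Section 4], extend a column basis of $A_B$ to a column basis of $A$. The columns of $A_N$ have coordinates of absolute value at most $\Delta$ in this basis. So whenever $A_N\xi_N\in\operatorname{Col}(A_B)$, there is $\xi_B$ with $A\xi=0$ and

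$$\|\xi_B\|\le\Delta\sqrt{|B||N|}\,\|\xi_N\|.$$

After scaling by $d$ we obtain $\gamma\le\Delta^3(|B||N|)^{3/2}\le\Delta^3n^3/8$. Now apply Theorem 1. $\square$

## 4. The upper bound

We now show that the path cannot remain jointly analytic far beyond the disc of Theorem 1. The functions $u_i$ have no zeros in $D_R$, and $\det H$ has none in $D_\rho$, so their logarithms are holomorphic there. These logarithms are at most exponentially large in $n$ on a smaller disc, and they are much smaller on the real axis. This limits their second derivatives at $0$, which contain $a^2$ and $\gamma^2$.

We use three classical results.

* *Bézout's inequality* [10, Section 8.3]. If an affine algebraic set is defined by equations of degrees $d_1,\dots,d_k\ge1$, then the degrees of its irreducible components sum to at most $d_1\cdots d_k$. An irreducible curve of degree $d_1$ meets a hypersurface of degree $d_2$ not containing it in at most $d_1d_2$ points.
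* *Bloch's theorem*, with the constant of Ahlfors [2] weakened to $1/3$. If $g$ is holomorphic in the disc of radius $\delta$ about $\mu_0$, then its image contains an open disc of radius $\delta|g'(\mu_0)|/3$.
* *Bernstein's inequality* [5, Section 5.1]. A trigonometric polynomial $T$ of degree at most $k$ satisfies $\max|T'|\le k\max|T|$ on the real line.

Put $V=2n4^n$. The first lemma is the usual estimate for zero-free functions of bounded valence (see Hayman [16]), applied to the path.

**Lemma 4.** *Let $r\le R$ be finite, and let $f$ be a polynomial in $(u,\mu)$ of degree at most $2n$. Suppose that $F(\mu)=f(u(\mu),\mu)$ has no zeros in $D_r$ and that $F(0)=1$. Then the logarithm of $F$ that vanishes at $0$ satisfies $|\log F(\mu)|\le10V$ for $|\mu|\le r/2$.*

*Proof.* We may assume that $F$ is not constant. In the variables $(u,v,\mu)$, the system (6) consists of linear equations and at most $2n$ quadratic ones. Near $(e,e,0)$ its solution set is the graph of the path. The irreducible component through this point is therefore a curve, of degree at most $4^n$. By the identity theorem, it contains the whole graph over $D_R$. Hence $F$ takes each value at most $V$ times.

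It follows that the image of $g=\log F$ contains no disc of radius greater than $\pi V$. Indeed, such a disc contains $V+1$ points that are congruent modulo $2\pi\mathrm i$. For $|\mu_0|\le r/2$, Bloch's theorem with $\delta=r/2$ gives $|g'(\mu_0)|\le6\pi V/r$. Integration from $0$ yields $|g|\le3\pi V<10V$. $\square$

**Lemma 5.** *Let $\kappa>0$, and let $\Theta(\mu)=\sum_kc_k\mu^k$ be holomorphic in $D_r$, $r<\infty$. Suppose that*

*(i) $|\Theta(\mu)|\le15\nu V$ for $|\mu|\le r/2$;*

*(ii) $|\Theta(\mu)|\le4\nu\log\big(\nu(1+|\mu|\kappa)\big)$ for $-r<\mu<r$;*

*(iii) $|c_2|\ge\kappa^2/3$.*

*Then $r\kappa\le\Lambda$.*

*Proof.* Let $T$ be the Taylor polynomial of $\Theta$ of degree $5n$. Since $30n\le8^n$ for $n\ge2$, we have $15\nu V\le\nu2^{5n}$. By (i) and Cauchy's inequalities, for $|\mu|\le r/4$,

$$|\Theta(\mu)-T(\mu)|\le\nu2^{5n}\sum_{k>5n}2^{-k}=\nu.$$

Put $t=r\kappa/4$. By (ii), the trigonometric polynomial $\varphi\mapsto T(\frac r4\sin\varphi)$ is bounded by $\nu\big(1+4\log(\nu(1+t))\big)$. Its second derivative at $0$ is $2c_2(r/4)^2$. Applying Bernstein's inequality twice and using (iii), we get

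$$t^2\le37.5\,n^2\nu\,\big(1+4\log\nu+4\log(1+t)\big).$$

Write $t=\lambda n\sqrt{\nu\log\nu}$. Then $1+t\le(1+\lambda)\nu^2$. Since $\log\nu\ge\log2$, the last inequality implies

$$\lambda^2\le505+217\log(1+\lambda).$$

This fails for $\lambda\ge40$. Hence $r\kappa=4t\le\Lambda$. $\square$

It remains to construct suitable functions $\Theta$. In $D_R$ write

$$\ell_i(\mu):=\log u_i(\mu)=\alpha_i\mu+\beta_i\mu^2+\cdots,\qquad\text{where }\alpha=Ke.$$

By (7), $\sum\omega_i\exp(-\ell_i)=\nu$. Comparing the coefficients of $\mu^2$ gives

$$\sum_i\omega_i\beta_i=a^2/2.\tag{12}$$

For real $\mu\in(-R,R)$ we have $v>0$, so (7) implies $v_i\le\nu$ and $\|v\|\le\nu$. Pairing (6) with $e$ gives

$$\langle e,u\rangle=\nu-\mu\langle Ke,v\rangle\le\nu(1+|\mu|a).$$

Thus

$$1/\nu\le u_i(\mu)\le\nu(1+|\mu|a),\qquad-R<\mu<R.\tag{13}$$

**Theorem 3.** *Assume (AS) and $\gamma>0$, and let $\Lambda=160\,n\sqrt{\nu\log\nu}$. Then*

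$$\rho\le\frac\Lambda{a+\gamma}.$$

*If $a>0$, then also $R\le\Lambda/a$.*

*Proof.* For the second assertion, take $r<R$, $\kappa=a$ and $\Theta=\sum\omega_i\ell_i$. Conditions (i), (ii) and (iii) of Lemma 5 follow from Lemma 4, (13) and (12), respectively.

For the first assertion, take $r<\rho$ and $\kappa=a+\gamma$. By Lemma 2(a), $J(\mu)=\det H(\mu)$ has no zeros in $D_r$. It is a polynomial of degree at most $2n$ in $(u,\mu)$, and $J(0)=1$. Let $P_{ij}$ be the entries of $P$ in the standard basis, and define

$$\Theta=\log J+\sum_i(\omega_i-2P_{ii})\,\ell_i.$$

The matrix $P$ is similar, through a positive diagonal matrix, to a symmetric projection. Hence

$$0\le P_{ii}\le1,\qquad P_{ij}P_{ji}\ge0,\qquad\sum_jP_{ij}P_{ji}=P_{ii}.\tag{14}$$

In particular, $|\omega_i-2P_{ii}|\le\omega_i$. We check the three conditions of Lemma 5.

(i) By Lemma 4, $|\Theta|\le10V(1+\nu)\le15\nu V$ for $|\mu|\le r/2$.

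(ii) Let $\mu$ be real and put $Q=\nu(1+|\mu|\kappa)\ge2$. By (13), $|\ell_i|\le\log Q$. For $h\in U$ we have

$$\langle h,Hh\rangle=\langle h,u^2h\rangle\ge Q^{-2}\|h\|^2,\qquad\|H\|\le Q^2+|\mu|\gamma\le Q^3.$$

So the singular values of $H$ lie in $[Q^{-2},Q^3]$. Since $J>0$ on $(-r,r)$, we get $|\log J|\le3n\log Q$. Therefore $|\Theta|\le4\nu\log Q$.

(iii) Define $G,G_2:U\to U$ by $Gh=P(\alpha h)$ and $G_2h=P((\beta+\alpha^2)h)$. Then

$$H(\mu)=I+\mu(2G+K)+2\mu^2G_2+O(\mu^3).$$

The map $G$ is self-adjoint and $K$ is skew-adjoint, so $\operatorname{tr}(GK)=0$. The coefficient of $\mu^2$ in $\log J=\operatorname{tr}\log H$ is thus

$$2\sum_iP_{ii}(\beta_i+\alpha_i^2)-2\operatorname{tr}G^2-\tfrac12\operatorname{tr}K^2.$$

By (14),

$$\operatorname{tr}G^2=\sum_{i,j}P_{ij}P_{ji}\alpha_i\alpha_j\le\sum_iP_{ii}\alpha_i^2.$$

The eigenvalues of $K$ are purely imaginary and include $\pm\mathrm i\gamma$, so $-\operatorname{tr}K^2\ge2\gamma^2$. The coefficient above is therefore at least $2\sum P_{ii}\beta_i+\gamma^2$. Together with (12), this shows that the coefficient $c_2$ of $\Theta$ satisfies

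$$c_2\ge\gamma^2+a^2/2\ge(a+\gamma)^2/3.$$

Lemma 5 gives $r\kappa\le\Lambda$ for every $r<\rho$. $\square$

Theorems 1 and 3 prove (2). By Lemma 2(b), the same two-sided estimate holds for $R$ for almost all weights. It also holds for $R$ for the unweighted path and almost all $(b,c)$ satisfying (AS). The next example shows that an exceptional set is unavoidable.

**Example 2.** Minimize $x_3+x_4$ subject to $x_1+x_2=2$, $x_1-x_2=x_3-x_4$, $x\ge0$, with $\omega=e$. The path is $x=(1,1,\mu,\mu)$, $s=(\mu,\mu,1,1)$, so $R=\infty$ and $a=0$. However, $\gamma=1$ and $H(\mu)=I+\mu K$, so $\rho=1$.

The factor $\Lambda$ must grow with the dimension. For even $n$, take the direct sum of $n/2$ copies of the two-variable case of Example 1. It has $\gamma=1$, $a=\sqrt n$ and $\rho=R=1/2$. Thus for $\omega=e$ the best possible factor in Theorem 3 lies between $\sqrt n/2$ and $160\,n^{3/2}\sqrt{\log n}$. Its exact order is left open.

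## 5. Conclusion

Under (AS) alone, the radius of joint analyticity at the boundary point equals $1/(a+\gamma)$ up to a factor between $1/5$ and $160\,n\sqrt{\nu\log\nu}$. Both $a$ and $\gamma$ are read off from the lifting map at the limit of the path. In particular, $\rho$ is infinite exactly when this map is zero. For unweighted paths, the worst case of $1/(\gamma\rho)$ is $\sqrt{2n}+O(1)$.

The lower bound also applies to monotone linear complementarity problems whose weighted central path exists and converges to a strictly complementary solution. There $M$ is an $n$-dimensional space on which $\langle p,q\rangle\ge0$. In the proof of Lemma 1, the inequality $\langle p+\lambda p',q\rangle\ge0$ for all real $\lambda$ still gives $Z=U^\perp$. So (4) holds with a map $K$ that need not be skew-adjoint. The proofs of Lemma 2(a) and Theorem 1 do not use skew-adjointness, and Theorem 1 holds unchanged. The proof of Theorem 3 does use it, and we make no claim about an upper bound in that setting.
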